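# Theorems of John, Doignon, and Lenstra for Nonconvex Semialgebraic Sets with Convex Walls

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex constraint is easy to handle when a fixed disjunction splits it into convex pieces. We show that three basic theorems of mixed-integer convex optimization survive under a weaker condition. A closed semialgebraic set has *convex walls* if it is a finite union of pieces, each the closure of its relative interior and locally convex outside a set of codimension two. Such a set need not be a finite union of convex sets. We prove that its intersection with any compact convex set is covered by boundedly many bounded dilates of inscribed ellipsoids, and that its mixed-integer points have bounded Helly number. The bounds depend only on the dimension and on the number and degrees of the defining polynomials. We then decide bounded mixed-integer linear programs with such side constraints in time $C(k)L^\kappa$. Here $L$ is the input length, $\kappa$ is an absolute constant, and $k$ bounds the number of integer variables and the number, dimensions, and descriptions of the side constraints. The number of continuous variables is unrestricted. Without convex walls, the covering theorem and the continuous case of the Helly theorem fail, and a single rational side constraint makes the problem NP-hard.

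## 1 Introduction

We study the feasibility problem

$$
\begin{aligned}
&\text{find } x\in\mathbb Z^p\times\mathbb R^{n-p}\\
&\text{s.t. } Ax\le b,\qquad T_ix+t_i\in S_i,\quad i=1,\dots,r,
\end{aligned}\tag{P}
$$

where the data are rational, the polyhedron $\{x\mid Ax\le b\}$ is bounded, and each $S_i$ is a closed semialgebraic set. A bound on a linear objective can be included among the inequalities.

Much is known in the convex case. A convex body is covered by a bounded dilate of an inscribed ellipsoid [John, 1948]. Integer and mixed-integer points satisfy a Helly theorem [Doignon, 1973; Hoffman, 1979; Averkov and Weismantel, 2012]. Mixed-integer linear programs with a fixed number of integer variables can be solved in polynomial time [Lenstra, 1983], and so can convex semialgebraic integer programs in fixed dimension [Khachiyan and Porkolab, 2000].

Without convexity, a single constraint on two linear forms can make (P) NP-hard, even when $p=0$ [Pardalos and Vavasis, 1991; Matsui, 1996]. Bodirsky et al. [2012] study the case of unboundedly many side constraints. Nonconvex integer programs of low degree have been treated when the total number of variables is fixed [Del Pia et al., 2016; Ari and Hildebrand, 2026].

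Mahajan and Munson [2010] identify nonconvex constraints that become convex after branching. For a nonconvex quadratic inequality they show that either two branches suffice or no finite number does. With $r$ constraints of the first kind, one solves $2^r$ convex problems, so $r$ affects only a constant factor in the running time. We ask how far this behavior extends.

It extends beyond finite unions of convex sets. Consider the requirement that a quartic polynomial have at most one turning point on $[0,1]$. This constraint on the coefficients is not a finite union of convex sets (Example 2). It is, however, locally convex at almost every boundary point. We say that such a set has convex walls, and we show that this local property is all the convex theory needs.

In Section 2 we prove a form of John's theorem for closed semialgebraic sets with convex walls (Theorem 2.1). In Section 3 we deduce a form of Doignon's theorem (Theorem 3.1) and our main result (Theorem 3.3). When the $S_i$ have convex walls, (P) can be decided in polynomial time for fixed $p$, $r$, and description complexity of the $S_i$, *with an exponent independent of all three*. Section 4 shows that the condition cannot be weakened.

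## 2 Constraints with Convex Walls

A set has *format* $F$ if it lies in $\mathbb R^d$ with $d\le F$ and is defined by a Boolean combination of at most $F$ polynomial inequalities of degree at most $F$. We use quantifier elimination, stratification, cylindrical decomposition, and the resulting bounds on numbers of connected components without further comment [Bochnak et al., 1998; Basu et al., 2006].

For a closed set $B$, let $\operatorname{nc}(B)$ be the set of points $x\in B$ such that no ball centered at $x$ meets $B$ in a convex set. We put $\dim\emptyset=-\infty$. A semialgebraic set $B$ is a *block* if

(W1) $B$ is the closure of its interior relative to its affine hull, and

(W2) $\dim\operatorname{nc}(B)\le\dim B-2$.

A set has *convex walls* if it is a finite union of blocks. Products of blocks are blocks, so this class is closed under products.

**Example 1:** Every closed convex semialgebraic set is a block. Hence the quadratic constraints satisfying conditions (C1)–(C3) of Mahajan and Munson [2010] have convex walls. So do their constraints $\prod_i(a_i^Tx+b_i)\ge t$ with $t\ge0$. ■

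**Example 2:** Fix $k\ge1$ and $j\ge 0$. Let $S$ be the closed set of univariate polynomials of degree at most $k$ with at most $j$ sign changes on $[0,1]$. Imposed on a derivative, this constraint limits the number of turning points.

Any $f\in S$ can be written as $\pm g\prod_i(t-t_i)$, where the $t_i$ are its sign changes and $g\ge0$ on $[0,1]$. Adding $\varepsilon>0$ to $g$ gives an interior point of $S$, so (W1) holds. Outside a set of codimension two, all zeros of $f$ in $[0,1]$ are simple and interior, except possibly for one double interior zero or one simple zero at an endpoint. Near such an $f$, membership in $S$ is either automatic or amounts to having a prescribed weak sign on a fixed small interval. That condition is convex, so (W2) holds.

Now let $k=3$ and $j=1$. Take $0<a_1<b_1<a_2<b_2<\dots<1$ and $f_i=(t-a_i)(t-b_i)^2\in S$. If $i<l$, then $f_l(b_i)<0$, so $(1-\eta)f_i+\eta f_l$ has three sign changes for small $\eta>0$. Thus $S$ is not a finite union of convex sets. ■

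An *ellipsoid* is a set $E=o+A\mathbb B$, where $\mathbb B$ is the closed unit ball and the square matrix $A$ may be singular or zero. We write $cE=o+cA\mathbb B$. A *$c$-cover* of a set $X$ is a list of at most $c$ ellipsoids $E_j\subseteq X$ with $X\subseteq\bigcup_j cE_j$. A closed set $S$ is *$c$-round* if $S\cap K$ has a $c$-cover for every compact convex set $K$.

**Theorem 2.1.** *For every $F$ there is an integer $c$ such that every set of format $F$ with convex walls is $c$-round.*

The constant does not depend on $K$, which need not be semialgebraic. We first show that planar images of $S$ are unions of few convex sets. We then show that, on a logarithmic scale, this forces $S$ to contain a large box among any long sequence of its points.

### 2.1 Planar Images

**Lemma 2.1.** *Let $X\subseteq\mathbb R^n$, $n\ge2$, be closed and semialgebraic with $\dim\operatorname{nc}(X)=n-1$. Let $Y$ be semialgebraic with $\dim Y<n$. After a rational linear change of coordinates, there are an open box $U=U'\times I$ and an analytic function $g:U'\to I$ such that $\partial_1^2g>0$, $U\cap Y\subseteq\partial X$, and $X\cap U$ is either the graph of $g$ or the set $\{x\in U\mid x_n\le g(x')\}$.*

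*Proof.* Take an analytic stratification compatible with $X$, $\operatorname{nc}(X)$, and $Y$, and a point on an $(n-1)$-dimensional stratum contained in $\operatorname{nc}(X)$. Near this point the stratum is a graph $x_n=g(x')$, and each of its two sides lies in an open stratum. At most one side lies in $X$, since interior points are not in $\operatorname{nc}(X)$.

If neither side does, then $g$ is not affine. If one does, we take it to be the lower side, and then $g$ is not concave. After reversing $x_n$ if necessary in the first case, the Hessian of $g$ has a positive eigenvalue somewhere. Choose the $x_1$-axis accordingly and shrink the neighborhood. □

**Lemma 2.2.** *Let $W\subseteq\mathbb R^2$ be compact and semialgebraic with $\operatorname{nc}(W)$ finite. Then $W$ is a union of convex sets whose number is bounded in terms of the format of $W$.*

*Proof.* The size of $\operatorname{nc}(W)$ is bounded in terms of the format. Cut $W$ along the vertical lines through these points. Each line and each open strip meets $W$ in a bounded number of components. Those on the lines are intervals.

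Two points in one component of an open strip are joined by a path inside a closed substrip. The component of that substrip containing them is closed, connected, and locally convex. It is therefore convex by the Tietze–Nakajima theorem [Tietze, 1928]. □

**Lemma 2.3.** *Let $B\subseteq\mathbb R^{n+1}$, $n\ge2$, be a compact block of full dimension. Its projection $X$ onto the first $n$ coordinates is a block.*

*Proof.* Condition (W1) holds because projections are open maps. Suppose that (W2) fails. Take a cylindrical decomposition compatible with $B$ and $\operatorname{nc}(B)$. Apply Lemma 2.1 to $X$, with $Y$ the union of the nonopen cells in $\mathbb R^n$. By (W1), $X\cap U$ is the region on and below the graph of $g$. The connected set $U^-=\{x\in U\mid x_n<g(x')\}$ lies in one open cell.

Over that cell, choose a maximal band $\{(x,z)\mid\varphi(x)\le z\le\psi(x)\}\subseteq B$ with $\varphi<\psi$ continuous. The graphs of $\varphi$ and $\psi$ are cells of dimension $n$, so they miss $\operatorname{nc}(B)$. Hence $\varphi$ is locally convex and $\psi$ is locally concave.

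Let $\tau(x)=(1,0,\dots,0,\partial_1g(x'))$. Fix a point $\bar x$ on the graph of $g$ and a small $s>0$. Since $\partial_1^2g>0$, both points $\bar x\pm s\tau(\bar x)$ lie in $U^-$. For $x\in U^-$ near $\bar x$, the whole segment between $x^\pm=x\pm s\tau(x)$ lies in $U^-$. Therefore

$$
\varphi(x)\le\tfrac12\big(\varphi(x^+)+\varphi(x^-)\big),\qquad
\psi(x)\ge\tfrac12\big(\psi(x^+)+\psi(x^-)\big).
$$

As $x\to\bar x$, the right-hand sides tend to two numbers $\alpha<\beta$. Thus, for a neighborhood $U_1$ of $\bar x$ and an open interval $J$, we have $B\cap(U_1\times J)=(X\cap U_1)\times J$. This set fails to be locally convex along a set of dimension $n$, contrary to (W2) for $B$. □

The next lemma is phrased in terms of the midpoint test used by Mahajan and Munson [2010].

**Lemma 2.4.** *For all $F$ and $m$ there is $\nu$ with the following property. Let $S\subseteq\mathbb R^d$ have convex walls and format $F$. Let $K\subseteq\mathbb R^{d+3}$ be defined by at most $m$ linear inequalities, and put*

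$$
W=\{w\in\mathbb R^2\mid(\lambda,\lambda x,w)\in K\text{ for some }\lambda>0,\ x\in S\}.
$$

*Among any $\nu$ points of $W$, two have their midpoint in $W$.*

*Proof.* Given finitely many points of $W$, we can add bounds on all variables without losing these points. We may therefore assume that $K$ is a polytope on which $\lambda\ge2\lambda_0>0$. Then $W$ is compact and has format bounded in terms of $F$ and $m$.

Let $B$ be one of the blocks of $S$, and let $W_B$ be the corresponding part of $W$. The set

$$\hat B=\{(\lambda,\lambda x,w)\mid\lambda\ge\lambda_0,\ x\in B,\ w\in\mathbb R^2\}$$

is a block. Let $K_\delta$ be obtained by relaxing every inequality of $K$ by $\delta>0$, and let $B_\delta$ be the closure of $\operatorname{relint}\hat B\cap\operatorname{int}K_\delta$. Then $\operatorname{nc}(B_\delta)\subseteq\operatorname{nc}(\hat B)$, so $B_\delta$ is empty or a compact block with the same affine hull as $\hat B$. As $\delta\downarrow0$, these sets decrease to $\hat B\cap K$.

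By Lemmas 2.3 and 2.2, the image of $B_\delta$ in the $w$-plane is a union of at most $\nu_B$ convex sets, with $\nu_B$ independent of $\delta$. These compact images decrease to $W_B$. Hence $W_B$ does not contain $\nu_B+1$ points whose pairwise midpoints all lie outside $W_B$.

It follows that $W$ has no infinite subset whose pairwise midpoints all lie outside $W$. If $\operatorname{nc}(W)$ were infinite, the arc supplied by Lemma 2.1 would be such a subset. So $\operatorname{nc}(W)$ is finite, and Lemma 2.2 gives a bound depending only on $F$ and $m$. □

### 2.2 Construction

**Lemma 2.5.** *For all $F$ and $q$ there is $N$ with the following property. If $S$ has convex walls and format $F$, and $y_1,\dots,y_N\in S$, then some ellipsoid $E\subseteq S\cap\operatorname{conv}\{y_1,\dots,y_N\}$ satisfies $y_i\in NE$ for at least $q$ indices $i$.*

The coordinates in Step 2 below are a version of the normal form of Pór [2018]. Studying semialgebraic sets through a valuation is standard in tropical geometry [Allamigeon et al., 2020]. We prove what we need of both.

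*Proof.* Suppose that the lemma fails for some $F$ and $q$. It then fails for arbitrarily large $N$ with one dimension $d$ and one Boolean formula.

*Step 1: A limiting counterexample.* By the compactness theorem of first-order logic [Marker, 2002], there are an $\aleph_1$-saturated real closed field $\mathbb K$, a set $S\subseteq\mathbb K^d$ defined by that formula, and points $y_i\in S$, $i\in\mathbb Q$, such that

(A1) each polynomial with integer coefficients has the same sign at $(y_{i_1},\dots,y_{i_l})$ for all $i_1<\dots<i_l$;

(A2) $S$ satisfies the conclusion of Lemma 2.4 with $m=2d+2$;

(A3) there are no finite $J\subseteq\mathbb Q$, integer $n$, and ellipsoid $E\subseteq S\cap\operatorname{conv}\{y_i\mid i\in J\}$ with $y_i\in nE$ for $q$ indices $i\in J$.

Indeed, by Ramsey's theorem, any finitely many of these requirements are met by a subsequence of a large real counterexample.

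An element of $\mathbb K$ is *finite* if its absolute value is below some integer. Let $\Gamma$ be the quotient of the multiplicative group $\mathbb K_{>0}$ by the finite elements that have finite inverses. Write $\Gamma$ additively, and let $v$ be the quotient map. Then $\Gamma$ is a nontrivial divisible ordered group, $v(a)<v(b)$ exactly when $a/b$ is infinitesimal, and $v(a+b)=\max(v(a),v(b))$. We apply $v$ to vectors coordinatewise.

*Step 2: Coordinates.* Let $\xi_i=(1,y_i)$, and let $V$ be the span of these vectors, of dimension $e+1$. By (A3), $e\ge1$. Compute determinants in $V$ using $e+1$ fixed coordinates that are independent on $V$. By (A1), we may assume that every increasing $(e+1)$-tuple of the $\xi_i$ has positive determinant.

Fix rationals $a_1<\dots<a_e<0$ and $1<b_1<\dots<b_e$, and define

$$
f_j(\xi)=\det(\xi_{a_1},\dots,\xi_{a_j},\xi,\xi_{b_{j+1}},\dots,\xi_{b_e}),\qquad j=0,\dots,e.
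$$

These forms are nonzero, and $f_j(\xi_{a_l})=0$ exactly when $l\le j$. They are therefore independent, and we use them as coordinates on $V$. For $0<i<1$, all coordinates of $\xi_i$ are positive.

Fix $j\ge1$ and put $t_i=f_j(\xi_i)/f_{j-1}(\xi_i)$. We claim that $t_{i'}/t_i$ is infinite for $0<i<i'<1$. Write

$$[i,i']=\det(\xi_{a_1},\dots,\xi_{a_{j-1}},\xi_i,\xi_{i'},\xi_{b_{j+1}},\dots,\xi_{b_e}).$$

Then $t_i=[a_j,i]/[i,b_j]$, and the Plücker relation gives

$$[i,i']=[i,b_j]\,[i',b_j]\,(t_{i'}-t_i)/[a_j,b_j].$$

Thus $t_i$ increases with $i$. For $0<i_1<i_2<i_3<i_4<1$,

$$
\chi(i_1,i_2,i_3,i_4):=\frac{[i_1,i_3][i_2,i_4]}{[i_1,i_2][i_3,i_4]}
=\frac{t_{i_3}-t_{i_1}}{t_{i_2}-t_{i_1}}\cdot\frac{t_{i_4}-t_{i_2}}{t_{i_4}-t_{i_3}},
$$

and both factors exceed one. Among any $2n+4$ of the $t_i$, the smallest consecutive gap has at least $n+1$ gaps on one side. Using that gap as $(t_{i_1},t_{i_2})$ or as $(t_{i_3},t_{i_4})$ gives a quadruple with $\chi>n$. By (A1), $t_{i'}/t_i=\chi(a_j,i,i',b_j)>n$. Since $n$ is arbitrary, the claim follows.

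Put $u^i=v(\xi_i)\in\Gamma^{e+1}$ for $0<i<1$, and write $\rho_j(u)=u_j-u_{j-1}$. By saturation there is an infinite $\Theta>0$ such that $\theta=v(\Theta)$ satisfies

$$
\rho_j(u^{i'})-\rho_j(u^i)>n\theta\qquad\text{for all } j,\ n,\text{ and } 0<i<i'<1. \tag{1}
$$

We write $u\approx u'$ if every coordinate of $u-u'$ is bounded in absolute value by an integer multiple of $\theta$.

*Step 3: Chambers.* Let $Z$ be a semialgebraic cone in the open positive orthant of $V$. It is defined there by the signs of finitely many homogeneous polynomials. Equating the valuations of two terms of one polynomial gives a hyperplane $\langle c,u\rangle=\gamma$ in $\Gamma^{e+1}$, where $c$ is a nonzero integer vector with $\sum_jc_j=0$.

A *chamber* is a nonempty set obtained by choosing an open side of each of these hyperplanes. Over a chamber, each polynomial has a fixed dominant term and hence a fixed sign. So each chamber $C$ is either *full*, meaning $v^{-1}(C)\subseteq Z$, or *empty*, meaning $v^{-1}(C)\cap Z=\emptyset$.

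We use three facts about such arrangements. Points of chambers are dense. Any two chambers are joined by a sequence of adjacent chambers that crosses each hyperplane at most once. Two adjacent chambers have a common boundary point lying on just one hyperplane. These facts are elementary over $\mathbb R$ and are first-order statements in the constants $\gamma$. They hold over $\Gamma$ because the theory of nontrivial divisible ordered abelian groups is complete [Marker, 2002].

We consider two cones. Let $Z_0$ consist of the vectors $\lambda(1,x)\in V$, with $\lambda>0$ and $x\in S$, whose coordinates are all positive. Let

$$
Z_1=\{y\mid z_j/\Theta\le y_j\le\Theta z_j\text{ for all }j,\text{ for some }z\in Z_0\}.
$$

*Step 4: The boundary of $Z_1$.* Call a side $\langle c,u\rangle>\gamma$ of a hyperplane for $Z_1$ *good* if $c$ has only one negative entry. A good side is closed under adding a common constant to all coordinates. It is also closed under coordinatewise maxima: if $c_a<0$ and $u_a\ge u'_a$, then $\langle c,\max(u,u')\rangle\ge\langle c,u\rangle$.

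We claim that when a full chamber is adjacent to an empty one, the side containing the full chamber is good. Suppose instead that this side is $\langle c,u\rangle>\gamma$ with $c_a,c_b<0$. Let $\bar u$ be a common boundary point on no other hyperplane, and let $\mathbf e_j$ denote the unit vectors. With $\nu$ from (A2) and $\sigma>0$ sufficiently small, put

$$
\bar u^{s}=\bar u+s\sigma\big(|c_b|\mathbf e_a-|c_a|\mathbf e_b\big)-\tfrac12\sigma\mathbf e_a,\qquad s=1,\dots,\nu.
$$

Then $\langle c,\bar u^s\rangle=\gamma+\frac12\sigma|c_a|$, so these points lie in the full chamber. For $s<s'$,

$$
\langle c,\max(\bar u^s,\bar u^{s'})\rangle=\gamma+\tfrac12\sigma|c_a|-(s'-s)\sigma|c_a||c_b|<\gamma,
$$

so the pairwise maxima lie in the empty chamber.

Choose positive vectors with valuations $\bar u^s$ that agree in all coordinates other than $a$ and $b$. They lie in $Z_1$, and their pairwise midpoints do not. The section of $Z_1$ through them is the positive part of a set $W$ as in Lemma 2.4. That set uses $2(d-e)$ inequalities for $V$ and $2(e+1)$ for the definition of $Z_1$. This contradicts (A2) and proves the claim.

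For a full chamber $C$, let $P_C$ be the intersection of all good sides containing $C$. Every chamber contained in $P_C$ is full. Otherwise, follow a sequence from $C$ to an empty chamber in $P_C$, crossing each hyperplane at most once. The first passage from a full chamber to an empty one leaves a good side containing $C$ and never returns, which is impossible.

*Step 5: A point of $Z_0$.* For each $i\in(0,1)$, choose a point $\tilde u^i$ of a chamber for $Z_1$ that differs from $u^i$ by less than $\theta$ in each coordinate. Since $\xi_i\in Z_0$, that chamber is full. Choose $i_0<\dots<i_e$ such that all $\tilde u^{i_j}$ lie in the same chamber $C$.

For rationals $m_j\in(i_{j-1},i_j)$, define $w\in\Gamma^{e+1}$ by $w_0=0$ and $\rho_j(w)=\rho_j(u^{m_j})$. We choose the $m_j$ so that $\langle c,w\rangle\not\approx\gamma$ for every hyperplane for $Z_0$. To see that this is possible, note that $\langle c,w\rangle$ is a nonzero integer combination of the $\rho_j(w)$. Take $j$ with a nonzero coefficient. By (1), at most one value of $m_j$ is bad once the others are fixed. If there are $s$ hyperplanes, then $s+1$ candidates for each $m_j$ suffice.

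Put $m_0=0$ and $m_{e+1}=1$. Summing instances of (1) gives

$$
(u^i_j-w_j)-(u^i_l-w_l)>n\theta\qquad\text{for } m_j<i<m_{j+1},\ l\ne j,\text{ and all }n. \tag{2}
$$

For each $j$, add the constant $w_j-u^{i_j}_j$ to all coordinates of $\tilde u^{i_j}$, and let $w'$ be the coordinatewise maximum of the resulting vectors. Then $w'\in P_C$, and $w'\approx w$ by (2). Since $P_C$ is open, it contains a point $w''\approx w$ of a chamber, and this chamber is full.

By the definition of $Z_1$, there is $z\in Z_0$ with $v(z)\approx w$. By the choice of the $m_j$, the point $v(z)$ lies in a chamber for $Z_0$, necessarily a full one. Hence every positive vector with valuation $v(z)$ belongs to $Z_0$. The same holds for all positive multiples of $z$.

*Step 6: The ellipsoid.* Rescale the coordinates so that $z=(1,\dots,1)$. Let $\lambda(y)=\sum_j\alpha_jy_j$ be the linear form on $V$ with $\lambda(\xi_i)=1$ for all $i$. Replacing $z$ by a positive multiple, we may assume that $\max_j|\alpha_j|=|\alpha_{j_*}|=1$.

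By (2), for $m_j<i<m_{j+1}$ the vector $\xi_i$ is a positive multiple of a vector infinitesimally close to $\mathbf e_j$. The box $[1,3]^{e+1}$ therefore lies in the cone generated by $\xi_{i_0},\dots,\xi_{i_e}$. It also lies in $Z_0$.

For $m_{j_*}<i<m_{j_*+1}$, the equation $\lambda(\xi_i)=1$ shows that $\alpha_{j_*}=1$ and that $\xi_i$ has finite coordinates. Since $\lambda$ is positive on the box, its center $\mathbf 2$ satisfies $1<\lambda(\mathbf 2)\le2e+2$.

Intersect the ball of radius $1/(2e+2)$ about $\mathbf 2/\lambda(\mathbf 2)$ with the hyperplane $\lambda=1$. This gives an ellipsoid $E\subseteq S\cap\operatorname{conv}\{y_{i_0},\dots,y_{i_e}\}$. Each of the infinitely many $y_i$ with $m_{j_*}<i<m_{j_*+1}$ lies in an integer dilate of $E$. This contradicts (A3). □

To pass from finite sequences to covers we use the $(p,q)$-theorem of Matoušek [2004]. For $N\ge q$ there is $T=T(N,q)$ with the following property. Suppose that a finite family of nonempty sets has dual VC dimension less than $q$, and that among any $N$ members some $q$ have a common element. Then some $T$ elements meet every member.

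*Proof of Theorem 2.1.* Ellipsoids in dimension at most $F$ form semialgebraic families, so their VC dimension is less than some $q=q(F)$. Take $N$ from Lemma 2.5. For $y\in S\cap K$, let $R_y$ be the set of ellipsoids $E\subseteq S\cap K$ with $y\in NE$. This set contains $\{y\}$.

The family of sets $R_y$ has dual VC dimension less than $q$. Because $K$ is convex, Lemma 2.5 shows that among any $N$ of them some $q$ intersect. Thus every finite subset of $S\cap K$ is covered by the $N$-fold dilates of $T$ ellipsoids contained in $S\cap K$.

The parameters $(o,A)$ of these ellipsoids range over a compact set, and covering a given point is a closed condition. Hence one $T$-tuple covers all of $S\cap K$. Take $c=\max(N,T)$. □

## 3 Integer Variables

An *affine lattice* is a translate of a discrete subgroup of $\mathbb R^d$. We use the flatness theorem [Barvinok, 2002]. It gives an integer $\omega=\omega(d)$ such that every compact convex subset of $\mathbb R^e$, $1\le e\le d$, without integer points has width at most $\omega$ along some nonzero integer vector.

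Sections of a $c$-round set by affine subspaces are $c$-round. We also need to thicken $S$. Let

$$
G=\mathbb Z^p\times\mathbb R^{d-p},\qquad
\Lambda_\delta=\mathbb Z^p\times\delta\mathbb Z^{d-p},\qquad
I_\delta=\{0\}^p\times[-\delta,\delta]^{d-p}.
$$

For compact convex $K$, the set $(S+I_\delta)\cap K$ is a linear image of the intersection of $S\times\mathbb R^d$ with the compact convex set $\{(x,y)\mid y\in K,\ y-x\in I_\delta\}$. Linear maps preserve $c$-covers. So if $S$ has convex walls and format $F$, then $S+I_\delta$ is $c$-round with $c$ depending only on $F$.

### 3.1 Helly Numbers

**Lemma 3.1.** *For all $c$ and $d$ there is $c'$ with the following property. Let $S\subseteq\mathbb R^d$ be $c$-round, $\Lambda$ an affine lattice, and $K$ compact and convex. Then $S\cap\Lambda\cap K$ is covered by at most $c'$ sets $c'E$, where each $E\subseteq K$ is an ellipsoid centered at a point of $S\cap\Lambda$.*

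*Proof.* We use induction on the rank of $\Lambda$, rank zero being trivial. Restrict to the affine hull of $\Lambda$, and let $E=o+B$ belong to a $c$-cover of $S\cap K$.

Suppose that $o+\frac12B$ contains a point $z\in\Lambda$. Then $z\in S$, the ellipsoid $E'=z+\frac12B$ lies in $K$, and $cE\subseteq(2c+1)E'$.

Otherwise, by flatness, $cE\cap\Lambda$ lies in at most $2c\omega+1$ affine lattices of lower rank contained in $\Lambda$. Apply the induction hypothesis to each. □

The *Helly number* of a set $D$ is the least $h$ such that every finite family of convex sets with no common point in $D$ has a subfamily of at most $h$ members with no common point in $D$. For discrete $D$, it equals the largest size of a set $X\subseteq D$ in convex position with $D\cap\operatorname{conv}X=X$ [Hoffman, 1979; Averkov, 2013; see De Loera et al., 2015, Lemma 2.2].

Apply Lemma 3.1 with $K=\operatorname{conv}X$ for such a set $X\subseteq S\cap\Lambda$. Each ellipsoid is centered at a vertex of $K$ and so is a single point. Therefore

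$$
S\cap\Lambda\text{ has Helly number at most }c'\text{ whenever }S\text{ is }c\text{-round}. \tag{3}
$$

**Theorem 3.1.** *If $S\subseteq\mathbb R^d$ has convex walls and format $F$, then for $0\le p\le d$ the Helly number of $S\cap(\mathbb Z^p\times\mathbb R^{d-p})$ is bounded in terms of $F$.*

*Proof.* Let $h$ be the bound (3) for the sets $S+I_\delta$. Suppose that any $h$ or fewer of the convex sets $C_1,\dots,C_m$ have a common point in $S\cap G$. Choose one such point for each subfamily. Replacing $C_i$ by the convex hull of the chosen points that it contains, we may assume that $C_i$ is compact.

Rounding the chosen points shows that any $h$ of the sets $C_i+I_\delta$ have a common point in $(S+I_\delta)\cap\Lambda_\delta$. By (3), all of them do. As $\delta\to0$, a subsequence of these common points converges to a point of $S\cap G\cap\bigcap_iC_i$. □

### 3.2 Subproblems of Bounded Format

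Below, $C$ denotes constants that depend only on the formats and on $c$, and $\kappa$ denotes absolute constants.

We use the following result of Khachiyan and Porkolab [2000]. For a convex semialgebraic set of bounded format with coefficients of bit size $\tau$, one can decide in time $C\tau^\kappa$ whether it contains an integer point. If it does, one can find such a point of bit size $C\tau$.

**Lemma 3.2.** *Let $S$ be $c$-round, and let $K$ be compact and convex, both semialgebraic of bounded format. Let $\Lambda$ be a rational affine lattice. If all data are rational of bit size $\tau$, then in time $C\tau^\kappa$ one can find a point of $S\cap K\cap\Lambda$ or determine that none exists.*

*Proof.* Pass to coordinates in which $\Lambda=\mathbb Z^e$ and the ambient space is $\mathbb R^e$. The cases $e=0$ and $S\cap K=\emptyset$ are settled by evaluating a fixed quantifier-free formula.

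Otherwise, the parameter tuples of $c$-covers of $S\cap K$ with exactly $c$ members, repetitions allowed, form a nonempty compact semialgebraic set. Its lexicographic minimum is defined by a fixed first-order formula in the coefficients of $S$ and $K$. After eliminating quantifiers from that formula once, each ellipsoid $E$ of this cover is given with bounded format and bit size $C\tau$.

Search for an integer point of $E$. If one is found, it lies in $S\cap K$. If none exists, the convex set of vectors $w$ along which $E$ has width at most $\omega$ contains a nonzero integer vector. This set is symmetric, so we can find such a $w$ by imposing $w_i\ge1$ for each $i$ in turn.

The form $w^Tx$ takes at most $c\omega+1$ integer values on $cE$, and bisection locates them. We recurse on the corresponding lattice hyperplanes, parametrized by Hermite normal form. The depth and branching of the recursion are bounded, and each level multiplies the bit size by a constant. □

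### 3.3 A Cutting-Plane Method

We now allow arbitrarily many linear constraints, available through an oracle. Basu and Oertel [2017] use centerpoints to bound oracle calls in terms of Helly numbers. We instead adapt the inscribed-ellipsoid method of Tarasov et al. [1988], so that every step is a subproblem of bounded format.

For a polytope $K\subseteq\mathbb R^d$ and $\mu>0$, define

$$
K[\mu]=\{z\mid z+A\mathbb B\subseteq K\text{ for some symmetric }A\succeq0\text{ with }\det A\ge\mu\}.
$$

This set is compact, and it is convex because $\det^{1/d}$ is concave on positive semidefinite matrices. In the next two lemmas, $D$ is the intersection of a $c$-round set with a lattice.

**Lemma 3.3.** *Suppose that $D\cap K_1[2\mu]=\emptyset$. Let $K_1\supseteq K_2\supseteq\cdots$ be polytopes, and let $z_i\in D\cap K_i[\mu]$ satisfy $z_i\notin K_{i+1}$ for $i=1,\dots,T$. Then $T$ is bounded in terms of $c$ and $d$.*

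*Proof.* By Lemma 3.1, it suffices to count the $z_i$ in one set $c'E$, where $E\subseteq K_1$ has center $z\in D$. Put $M=(K_1-z)\cap(z-K_1)$, so that these $z_i$ lie in $z+c'M$. Normalize volume so that $\mathbb B$ has volume one. Since $z\notin K_1[2\mu]$, John's theorem for symmetric sets gives $\operatorname{vol}M\le2d^{d/2}\mu$.

Choose ellipsoids $z_i+B_i\subseteq K_i$, centered at $z_i$, of volume at least $\mu$. The point $z$ is a convex combination of $z_i$ and $z-(z_i-z)/c'\in K_1$, with weight $1/(c'+1)$ on $z_i$. Hence $B_i\subseteq(c'+1)M$.

Let $x\in M$ have length $s$ in the norm with unit ball $B_i$. The set $\operatorname{conv}(B_i\cup\{\pm x\})$ lies in $(c'+1)M$ and has volume at least $s\mu$ times a positive constant depending on $d$. So $s$ is bounded. That is, $\varepsilon M\subseteq B_i$ for some $\varepsilon>0$ depending only on $c$ and $d$.

For $i<l$ we have $z_i\notin K_l$, so $z_i-z_l\notin\varepsilon M$. The sets $z_i+\frac\varepsilon2M$ are thus disjoint and lie in $z+(c'+\frac\varepsilon2)M$. There are at most $(1+2c'/\varepsilon)^d$ of them. □

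**Lemma 3.4.** *Let $K$ be the intersection of a box $K_0$ with finitely many closed halfspaces, and suppose that $D\cap K[\mu]=\emptyset$. This remains true after discarding all but a suitable $c'(d^2+1)$ of the halfspaces.*

*Proof.* For fixed $z$, each halfspace imposes a convex condition on $A$. By Helly's theorem in the space of matrices, $K[\mu]$ is the intersection of the convex sets $K'[\mu]$, where $K'$ ranges over the intersections of $K_0$ with at most $d^2+1$ of the halfspaces. By (3), at most $c'$ of these sets already have no common point in $D$. □

**Theorem 3.2.** *Let $S\subseteq\mathbb R^d$ have convex walls, format $F$, and rational coefficients. Let $0<\delta\le1\le R$ be rational and $Q\subseteq[-R,R]^d$. Suppose that an oracle, given a rational point $z$, either accepts it or returns a rational closed halfspace containing $Q+[-2\delta,2\delta]^d$ but not $z$. With at most $C\log(3R/\delta)$ calls, one can either find an accepted point of $(S\cap G)+I_\delta$ or establish that $Q\cap S\cap G=\emptyset$. The remaining work takes time $C\tau^\kappa$, where $\tau$ bounds the bit size of the data and of the returned halfspaces.*

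*Proof.* Let $D=(S+I_\delta)\cap\Lambda_\delta$, which is contained in $(S\cap G)+I_\delta$. Start with $K=K_0=[-3R,3R]^d$ and $\mu=(3R)^d$, so that $K[2\mu]=\emptyset$. Repeat the following phase.

1. While Lemma 3.2 finds a point $z\in D\cap K[\mu]$, query $z$. Stop if it is accepted. Otherwise intersect $K$ with the returned halfspace.
2. Retain at most $c'(d^2+1)$ halfspaces so that $D\cap K[\mu]$ stays empty. Find them by trying all subsets.
3. If $\mu\le\delta^d$, report that $Q\cap S\cap G$ is empty. Otherwise halve $\mu$.

Each phase begins with $D\cap K[2\mu]=\emptyset$, so Lemma 3.3 bounds its number of queries. Lemma 3.4 justifies step 2. Thus $K$ always has a bounded number of inequalities, and $K[\mu]$ has bounded format. There are at most $d\log_2(3R/\delta)+2$ phases, which gives the stated bounds.

Suppose that $x\in Q\cap S\cap G$. Rounding its continuous coordinates gives $z\in D$ such that $z+\delta\mathbb B$ lies in $K_0$ and in every returned halfspace. Hence $z\in K[\mu]$ whenever $\mu\le\delta^d$, and step 3 cannot report emptiness. □

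**Theorem 3.3.** *There is an absolute constant $\kappa$ such that, for every $k$, the following can be done in time $C(k)L^\kappa$. Given an instance of (P) of length $L$, in which $p,r\le k$ and each $S_i$ has convex walls and format $k$, decide whether it is feasible and, if so, find the integer coordinates of a feasible point.*

*Proof.* Let $Q\subseteq\mathbb R^d$ be the image of $\{x\mid Ax\le b\}$ under

$$x\mapsto(x_1,\dots,x_p,\ T_1x+t_1,\dots,T_rx+t_r),$$

and let $S=\mathbb R^p\times S_1\times\dots\times S_r$. Then $S$ has convex walls and format bounded in terms of $k$. Problem (P) is feasible exactly when $Q\cap S\cap G\ne\emptyset$. We may assume that $Q$ is nonempty. Its vertices have bit size $L^{O(1)}$, so we can take $R=2^{L^{O(1)}}$. All exponents written $O(1)$ are absolute.

Let $\Delta$ be the convex hull of at most $d+1$ vertices of $Q$. Let $\zeta\in\mathbb Z^p$ satisfy $\|\zeta\|_\infty\le3R$, and let $S^\zeta$ be the part of $S$ whose first $p$ coordinates equal $\zeta$. If $S^\zeta$ is nonempty, its distance from $\Delta$ in the maximum norm is defined by a first-order formula of bounded size with parameters of bit size $L^{O(1)}$. By quantifier elimination, this distance is a root of a nonzero integer polynomial with coefficients of bit size $CL^{O(1)}$. It is therefore zero or at least $\gamma=2^{-CL^{O(1)}}$. By Carathéodory's theorem, the same holds for the distance from $S^\zeta$ to $Q$.

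Apply Theorem 3.2 with $\delta=\gamma/4$, accepting exactly the points of $Q+[-2\delta,2\delta]^d$. The queries lie in $\Lambda_\delta\cap K_0$. Linear programming answers each one, and produces a separating halfspace when needed, in time polynomial in $L$ and $d\log(R/\delta)$.

An accepted point with integer part $\zeta$ shows that $S^\zeta$ is within $3\delta<\gamma$ of $Q$. Since $Q$ is compact and $S^\zeta$ is closed, they intersect. □

## 4 Necessary Conditions

We now show that convex walls are needed even without integer variables. The reduction in the last part of the proof adapts the construction of Matsui [1996].

**Theorem 4.1.** *Let $S$ be a closed semialgebraic set that does not have convex walls. Then $S$ is not $c$-round for any $c$, and its Helly number is infinite. If $S$ has rational coefficients, then (P) with $p=0$, $r=1$, and $S_1=S$ is NP-hard.*

*Proof.* We first find a polytope $K$ and a projection $\pi$ onto two coordinates with the following property. The set $W=\pi(S\cap K)$ contains a strictly convex arc, and the convex hull of finitely many points of this arc meets $W$ only in those points.

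The points near which $S$ is an analytic manifold are dense in $S$ and form finitely many connected manifolds. Suppose that one of them is not open in an affine subspace. Somewhere, $S$ is then locally the graph of a nonaffine analytic map over a coordinate subspace. Some component of this map has nonzero second derivative along a line. Restricting to that line and to a small box gives $K$ and $\pi$.

Otherwise, each manifold is open in an affine subspace $H$, and $S$ is the union of the finitely many sets $B=\operatorname{cl}\operatorname{int}_H(S\cap H)$. These satisfy (W1), so one violates (W2). Apply Lemma 2.1 to it inside $H$, with $Y=(S\cap H)\setminus B$. A small rectangle parallel to the $(x_1,x_n)$-plane gives $K$, and we choose $\pi$ injective on that plane.

Take $w_1,\dots,w_m$ on the arc. The set $S\cap K\cap\pi^{-1}(\operatorname{conv}\{w_1,\dots,w_m\})$ projects onto $m$ isolated points, so it has no $c$-cover with $c<m$. Moreover, any $m-1$ of the sets $K\cap\pi^{-1}(\operatorname{conv}\{w_j\mid j\ne i\})$ have a common point in $S$, whereas all $m$ do not. This proves the first two assertions.

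For the third, approximate $K$ from outside by rational polytopes $K'$ with a bounded number of inequalities. The sets $W'=\pi(S\cap K')$ have bounded format. For any $m$, a close enough approximation keeps the pairwise midpoints of $w_1,\dots,w_m$ outside $W'$. By Lemma 2.2, some such $W'$ has $\operatorname{nc}(W')$ infinite. By Lemma 2.1, after a rational change of coordinates there is a rectangle in which $W'$ contains the graph of an analytic function $g$ with $g''>0$ and contains no point above it.

Given a 3-SAT formula in $n$ variables, put $a_i=9^{-i}$ and introduce variables $z_i,y_{ij}\in[0,1]$. Require the literals of each clause to sum to at least one, and impose

$$
y_{ij}\ge z_i+z_j-1,\qquad s=\sum_ia_iz_i,\qquad
\sum_ia_i^2z_i+2\sum_{i<j}a_ia_jy_{ij}\le t\le2.
$$

With $d_i=\min(z_i,1-z_i)$, we have $z_i-z_i^2\ge d_i/2$ and $z_iz_j-y_{ij}\le d_i$. Since $2\sum_{j>i}a_j\le a_i/4$, it follows that

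$$t-s^2\ge\tfrac14\sum_ia_i^2d_i.$$

If every $d_i<1/3$, rounding $z$ satisfies the formula. An unsatisfiable formula therefore forces $t-s^2\ge2\eta$, where $\eta=81^{-n}/24$. A satisfiable formula permits every $t\in[s^2,2]$ for some $s$.

Fix a rational $\xi$ in the domain of $g$, and let $\varepsilon$ be a sufficiently small fixed rational multiple of $\eta$. Compute rationals $\beta_0,\beta_1,\beta_2$ within $\varepsilon^3$ of the algebraic numbers $g(\xi)$, $g'(\xi)$, and $g''(\xi)/2$. Add the constraints $x\in K'\cap S$ and

$$
\pi(x)=w:=\big(\xi+\varepsilon s,\ \beta_0+\beta_1\varepsilon s+\beta_2\varepsilon^2(t-\eta)\big).
$$

The point $w$ stays in the rectangle, and its height above the graph is

$$\tfrac12g''(\xi)\,\varepsilon^2(t-s^2-\eta)+O(\varepsilon^3).$$

For an unsatisfiable formula this is always positive, so the instance is infeasible. For a satisfiable formula it changes sign as $t$ runs from $s^2$ to $2$, so some admissible $w$ lies in $W'$. The instance has polynomial size. □

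## 5 Conclusions

For closed semialgebraic constraints, the ellipsoidal approximation, the Helly theorem, and the algorithm behind mixed-integer convex optimization all follow from a local condition on the boundary. A finite convex disjunction, as sought by Mahajan and Munson [2010], is one way to meet this condition. Bounds on the number of turning points of a polynomial are another, and these need not admit any such disjunction.

Our results are theoretical. The constant $c$ comes from a compactness argument, and we have no useful estimate for it or for $C(k)$. In particular, we do not know whether the dependence on $r$ can be made singly exponential, as it is when each constraint has a fixed convex disjunction. Theorem 3.3 also assumes that the linear constraints define a bounded set. Removing this assumption would require a bound on the size of a smallest mixed-integer solution.
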